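# The Expert Cost of Vanishing Regret in Coactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning with local improvements, an expert edits a proposed solution whenever an edit gains at least $\kappa$, and the learner is charged for each edit. Goetschalckx, Fern and Tadepalli (2014) bounded the total cost by a constant. We show that this guarantee cannot be extended to solution quality, and we determine what quality costs. Our results cover a class of random problems with $d\ge3$ features, which includes their random TSP instances with 2-opt edits. No learner has both finite total cost and vanishing average regret. A learner whose regret after $T$ problems is $O(T^\alpha)$ needs at least $\log\log T/\log\lambda-O(1)$ edits, where $\lambda>1$ solves
$$(\lambda-1)\left(d+1-\frac1\lambda\right)=\frac{2\alpha}{1-\alpha}.$$
This holds for almost every utility function, however the expert chooses among the available edits. We give a learner that matches the bound up to an additive constant for all $\alpha$ below an explicit threshold, which tends to 1 as $d$ grows. For the remaining $\alpha$ it matches the leading term within a factor $1+3/d$.

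## Introduction

Suppose that a solver drafts solutions to a stream of related problems, and an expert repairs each draft before using it. The solver does not know the expert's utility function and has to infer it from the repairs. This is the setting of *coactive learning* (Shivaswamy and Joachims 2012). We would like the expert to do little work, and we would like the resulting solutions to be good.

Goetschalckx, Fern and Tadepalli (2014), henceforth GFT, address the first goal. Their solver is only locally optimal, and their expert applies a local operator only if it gains at least $\kappa$. They show that a cost-sensitive Perceptron receives a bounded number of edits over the whole infinite stream. They point out that cost and utility behave differently, and they leave lower bounds on cost open.

An expert who has stopped editing may still be receiving suboptimal solutions. Take a Traveling Salesperson Problem (TSP) whose edge lengths are unknown linear functions of edge features. Once the learner's weights are moderately accurate, each remaining mistake is worth less than $\kappa$. The expert lets these mistakes pass, the weights stop changing, and utility is lost at a constant rate forever. To make progress, the learner must offer some tours with a defect worth about $\kappa$ and see whether the expert reacts. An edit costs effort, while an acceptance costs utility. We determine the best trade-off between the two.

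Earlier regret bounds do not settle this question. Shivaswamy and Joachims (2012) obtain regret $O(\sqrt T)$ when feedback recovers a fixed fraction of the lost utility, which a threshold expert does not do. In online inverse optimization (Gollapudi et al. 2021), regret has recently been reduced to $O(d)$ (Cai et al. 2026) and then to the optimal $O(\sqrt d)$ (Sakaue 2026; Gupta et al. 2026). To compete with the optimum, those results rely on a user who corrects arbitrarily small mistakes, and they do not charge for corrections.

The closest work in technique concerns posted prices. Kleinberg and Leighton (2003) approach an unknown threshold from its cheap side, refine their estimate doubly exponentially, and obtain a $\Theta(\log\log T)$ bound. We borrow that idea. Paes Leme and Schneider (2018) and Liu, Paes Leme and Schneider (2021) extend it to several dimensions, and the former use perimeter and other intrinsic volumes as potentials. Those papers bound a single loss, up to multiplicative factors. We constrain one loss at all times and find the other up to an additive constant.

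Our first contribution is a lower bound for all learners. It is strictly stronger than the bound obtained by counting the information in the expert's responses. An edit confines the weight vector to a cap of the current version space, and a typical cap of small diameter must be much thinner than it is wide. The learner pays for this thinness, but its regret depends on the diameter. Our second contribution is a matching algorithm, which sweeps a paraboloid through the version space using whichever problems happen to arrive. Finally, we verify our assumptions for the TSP model in GFT's experiments.

## Problem Setup

Each problem $x$ has the same finite set $\mathcal Y$ of solutions. A solution has features $\phi(x,y)\in\mathbb R^d$, where $d\ge3$ and $\|\phi\|\le R$. The expert's utility is $w^*\cdot\phi(x,y)$. The vector $w^*$ lies in a known compact set $W$ that has positive volume and does not contain $0$.

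At most $B$ operators apply to any solution. An operator taking $y$ to $y'\neq y$ has *gain* $w\cdot(\phi(x,y')-\phi(x,y))$ under $w$. Let $\mathrm{gap}_w(x,y)$ be the largest gain available at $y$, or $0$ if no gain is positive.

**Assumption 1 (Locally Optimal Solver).** Given $x$ and $w$, the solver returns a solution $y$ with $\mathrm{gap}_w(x,y)=0$.

In round $t$ the learner receives $x_t$, presents a solution $y_t$, and watches the expert edit it.

**Assumption 2 (Threshold Expert).** While some operator has gain at least $\kappa$ under $w^*$, the expert applies one such operator, chosen arbitrarily. When there is none, the expert accepts the solution.

This is the expert of GFT's TSP experiment. Their theory also allows the expert to stop early. Some condition against early stopping is needed here, since nothing can be learned from an expert who never edits.

A *learner* is any measurable, possibly randomized, rule for choosing $y_t$ from $x_t$ and the past. It may know everything except $w^*$. As in GFT, it is not given a final round. With $C_t$ the number of edits in round $t$, the total cost and the regret are
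$$N_T=\sum_{t\le T}C_t,\qquad \mathrm{Reg}_T=\sum_{t\le T}\mathrm{gap}_{w^*}(x_t,y_t).$$
Note that $C_t\le 2R\|w^*\|/\kappa$.

This regret asks only for local optimality. It is at most the usual regret against the global optimum, so our lower bounds apply to both notions. Our upper bounds hold for the usual regret if the solver is exact.

The last assumption describes the problems. We say that a random vector $g$ is *spread around $g_0$ on an event $E$* if there are $c>0$ and a ball centered at $g_0$ such that $\Pr(E,\ g\in A)\ge c|A|$ for all measurable subsets $A$ of the ball. Here and below, $|A|$ denotes volume.

**Assumption 3 (Random Problems).** The problems are i.i.d. and satisfy the following conditions. Each $w_0\in W$ has a neighborhood $\mathcal N$ for which (b) and (c) hold. In each condition, $g=\phi(x,y')-\phi(x,y)$.

- **(a) Smoothness.** For all $y\ne y'$, the vector $g$ has a bounded density.
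- **(b) Near ties occur.** There are solutions $y,y'$, each one operator away from the other, and an event on which $g$ is spread around $0$. On this event, all other solutions have gap at least a positive constant under every $w\in\mathcal N$.
- **(c) Borderline edits occur.** There are an operator taking some $y$ to some $y'$, a vector $g_0$ with $w_0\cdot g_0=\kappa$, and an event on which $g$ is spread around $g_0$. On this event, all other operators at $y$ and all operators at $y'$ have gain below $\kappa$ under every $w\in\mathcal N$.

We fix a target exponent $\alpha\in(0,1)$ and define
$$\gamma=\frac{2\alpha}{1-\alpha},\qquad F(\tau)=(\tau-1)\left(d+1-\frac1\tau\right).$$
The function $F$ increases from $0$ to $\infty$ on $[1,\infty)$. Let $\lambda>1$ be the solution of $F(\lambda)=\gamma$, and put
$$\bar\lambda=\min\left\{\lambda,\ 1+\frac{1+\gamma}{d+3}\right\}.$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$ and the domain, including $d$, $\kappa$ and $W$. The symbol $\tilde O$ hides powers of $\log T$.

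## Learning Algorithm

Unlike the passive learners of GFT, our algorithm also learns from accepted solutions. We describe its components in turn.

**Coordinates.** Fix $w_0\in W$ and take $g_0$ from Assumption 3(c). We parametrize weight vectors near $w_0$ by
$$w(z)=\frac{w_0+u}{1-s},\qquad z=(u,s)\in g_0^\perp\times\mathbb R\cong\mathbb R^{d-1}\times\mathbb R .$$
This is a diffeomorphism near $z=0$. The coordinate $u$ determines the direction of $w$, and $s$ determines its scale. For any feature difference $g$,
$$w(z)\cdot g\ge\kappa\iff s\ge \ell_g(u),\qquad\text{where } \ell_g(u)=1-\frac{(w_0+u)\cdot g}{\kappa}. \tag{1}$$
The map $g\mapsto\ell_g$ is an affine bijection onto the affine functions of $u$, and $\ell_{g_0}=0$.

We work in a *box* $Z=[-r,r]^d$, where $r>0$ is a sufficiently small constant. In particular, we require that $w(2Z)\subseteq\mathcal N$ and that the gain of any operator vary by at most $\kappa/2$ over $2Z$. The interiors of finitely many such boxes cover $W$. A *warm-up* of bounded cost, given in Appendix B, finds one that contains $w^*=w(z^*)$.

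**Probes.** When the event of Assumption 3(c) occurs, we say that the *probe* $\ell_g$ arrives. If the learner presents the corresponding solution $y$, the expert makes exactly one edit if $s^*\ge\ell_g(u^*)$, and none otherwise. For some constant $\sigma\in(0,1]$, probes arrive with density bounded below among the affine functions $\ell$ with $|\ell(0)|\le\sigma$ and $\|\nabla\ell\|\le\sigma$.

**Sweeps.** An *$(a,h)$-region* is an axis-parallel cube of half-side $a$, intersected with a slab $|s-f(u)|\le h$, where $f$ is affine and $\|\nabla f\|\le1$. Its *center* is the center $(u_c,s_c)$ of the cube. A sweep starts from such a region containing $z^*$ and has a target $b\le a$. Put
$$\theta=\frac{\sigma}{2da},\qquad \varepsilon=\frac{2a}{\lceil 8da/b\rceil},\qquad \delta=\theta\varepsilon^2,\qquad v_k=s_c+2a-k\delta .$$
Every affine function can be written uniquely as
$$\ell_{p,v}(u)=v+\theta\|u-p\|^2-\theta\|u-u_c\|^2,$$
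which is the tangent at $p$ to the paraboloid $v-\theta\|u-u_c\|^2$.

Partition the $u$-projection of the cube into cubical cells of side $\varepsilon$. The probe $\ell_{p,v}$ has *type* $(Q,k)$ if $p$ lies in the cell $Q$ and $v_k\le v<v_k+\delta$. Each cell has a level $k(Q)$, initially $0$. A cell is *ready* if no cell touching it has a smaller level. Let $V$ be the set of points of the region that accept all probes presented so far in the sweep.

Whenever a probe $\ell=\ell_{p,v}$ of type $(Q,k(Q)+1)$ arrives and $Q$ is ready, the learner does the following.

1. It presents the probe if some point of $V$ would edit it. This can be checked by linear programming.
2. If the probe is accepted or was not presented, it increases $k(Q)$ by one.
3. If the probe is edited, the sweep ends. The output is the $(b,b^2/a)$-region with center $(p,\ell(p))$ and $f=\ell$.

> **Algorithm 1.** Run the warm-up. Start with the $(r,r)$-region $Z$, and let $a_0=r$. For $j=0,1,2,\dots$:
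>
> 1. Wait until the round number is at least $T_j=a_j^{-\gamma-2}$.
> 2. Run a sweep with target $a_{j+1}=a_j^{\bar\lambda}$, and replace the region by its output.
>
> In every round after the warm-up in which no probe is presented, present the solver's output for the weight vector at the center of the current region.

## Cost Bounds

GFT bound the cost and place no requirement on regret. We now state what happens when such a requirement is added. The proofs are in Appendices A and B.

**Theorem 1.** *Under Assumptions 2 and 3, fix any learner. For almost every $w^*\in W$, with probability one, the following hold however the expert chooses among qualifying operators.*

*(a) If $\mathrm{Reg}_T=o(T)$, then $N_T\to\infty$.*

*(b) If $\mathrm{Reg}_T=\tilde O(T^\alpha)$, then*
$$N_T\ge\frac{\log\log T}{\log\lambda}-O(1).$$
*The additive constant may depend on $w^*$ and on the run.*

Part (b) also applies when the *expected* regret is $\tilde O(T^\alpha)$. In that case, Markov's inequality at powers of two and the Borel–Cantelli lemma give $\mathrm{Reg}_T=\tilde O(T^\alpha)$ almost surely.

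**Theorem 2.** *Under Assumptions 1–3, for every $w^*\in W$, Algorithm 1 has $\mathbb E\,\mathrm{Reg}_T=O(T^\alpha)$, and on every run*
$$N_T\le\frac{\log\log T}{\log\bar\lambda}+O(1).$$
*Moreover, for any nondecreasing unbounded function $\psi\ge0$, postponing the sweeps gives $N_T\le\psi(T)+O(1)$ and $\mathbb E\,\mathrm{Reg}_T=o(T)$.*

**Corollary.** *If $\gamma\le\frac{\sqrt3-1}{2}(d+2-\sqrt3)$, then the optimal total cost of expected regret $O(T^\alpha)$ is*
$$\frac{\log\log T}{\log\lambda}\pm O(1).$$
*For every other $\alpha\in(0,1)$, the leading terms in Theorems 1 and 2 differ by a factor of at most $1+3/d$.*

*Proof.* We have $\bar\lambda=\lambda$ exactly when $(\lambda-1)(d+3)\le1+F(\lambda)$. This simplifies to $\lambda\le(1+\sqrt3)/2$, and applying $F$ gives the stated condition. Otherwise, use $\lambda\le1+\gamma/d$, $\bar\lambda\ge1+\gamma/(d+3)$ and concavity of the logarithm. ∎

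The sharp range includes $\alpha\le1/3$ for all $d\ge3$, and $\alpha\le1/2$ for all $d\ge6$. It includes any fixed $\alpha$ once $d$ is large. With ten features, for example, regret $O(\sqrt T)$ costs about $5.57\ln\ln T$ edits. A volume argument alone would prove Theorem 1(b) only with the strictly larger number $1+\gamma/d$ in place of $\lambda$.

Theorem 1(a) applies to all four algorithms of GFT, run with the feedback convention of their analysis. These algorithms ignore accepted rounds, so their bounds can be applied to the $M$ edited rounds alone. This gives $M=O(\sqrt M)$, and hence finite total cost. Their average regret therefore fails to vanish for almost every expert.

The theorem also shows that no other update rule avoids this at finite cost. An exact solver does not help, and neither does an expert who chooses edits in order to teach.

## Example Domain: TSP

In GFT's noise-free TSP experiment, each edge $e$ of a complete graph has an independent uniform feature vector $f_e\in[0,1]^d$. Solutions are tours, $\phi(x,y)=-\sum_{e\in y}f_e$, and the operators are 2-opt moves.

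**Proposition.** *With $n\ge4$ cities, $0<\kappa<d$ and $W=\{w\in[0,1]^d:\|w\|_1\ge\kappa\}$, this domain satisfies Assumption 3.*

*Proof.* **Smoothness.** Two distinct tours differ in some edge $e$. Given the features of the other edges, $g$ is a translate of $\pm f_e$. Its density is therefore at most $1$.

For the other two conditions, fix $w_0\in W$. Any edge lengths $L_e\in(0,\|w_0\|_1)$ are realized under $w_0$ by the features $f_e=(L_e/\|w_0\|_1)\mathbf 1$. These form an interior point of the feature space. Strict inequalities on gains persist near this point and near $w_0$. Also, $g$ is a surjective linear function of the features, so on any neighborhood of the point it is spread around its value there. It thus suffices to exhibit suitable lengths.

**Near ties.** Place the cities at $n-1$ points of the plane in strictly convex position, with two cities $p,p'$ sharing a point. Use Euclidean distances, scaled and shifted into the allowed range. Let $y,y'$ be the two tours that follow the polygon and visit $p,p'$ consecutively. They differ by one 2-opt move, and $g=0$.

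Consider any other tour. If $p,p'$ are consecutive in it, it has two crossing edges, and uncrossing them has positive gain. Otherwise, let $q,q'$ be the successors of $p,p'$. Replacing $pq,p'q'$ by $pp',qq'$ has positive gain by the strict triangle inequality.

**Borderline edits.** Give length $3\kappa/4$ to two disjoint edges of a tour $y$, and length $\kappa/4$ to all other edges of the graph. The move that removes both long edges gains exactly $\kappa$. Other moves at $y$ gain at most $\kappa/2$, and the resulting tour $y'$ is optimal. ∎

## Conclusions

The constant cost bound of GFT cannot be combined with convergence to locally optimal solutions. Any unbounded budget of edits is enough for convergence. A polynomial rate costs $\Theta(\log\log T)$ edits, and over a wide range of rates we have found this cost up to an additive constant.

These results concern growth in $T$ for a fixed domain. The hidden constants can be very large, and Algorithm 1 relies on a noise-free threshold. The exact leading constant remains open when $\bar\lambda<\lambda$. In that range, our algorithm loses more by waiting for suitable problems than by presenting probes. It would also be useful to know the trade-off when the threshold fluctuates or some features are hidden.

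## Appendix A: Proof of Theorem 1

It suffices to treat almost every $z$ in one box $Z$. We first show that small regret pins down $u$. We then limit what one edit can do to the version space, and combine these limits in a potential function.

**Lemma 1.** *With probability one, there is $T_0$ such that the following holds for all $T\ge T_0$, all $\rho\ge1$ and all $y_1,\dots,y_T$. If this sequence has regret at most $\rho$ under both $(u,s)\in Z$ and $(u',s')\in Z$, then $\|u-u'\|\lesssim\sqrt{\rho/T}$.*

*Proof.* Take $g$ from Assumption 3(b) and write $(w_0+u)\cdot g=\tau+\beta\cdot u$. On the event of that assumption, $(\tau,\beta)$ has density bounded below on a set $|\tau|,\|\beta\|\le r_1$.

Let $\eta=\|u-u'\|$. A constant fraction of these $\beta$ satisfy $\beta\cdot(u-u')\ge r_1\eta/2$. For each such $\beta$, consider the $\tau$ within $r_1\eta/8$ of $-\beta\cdot(u+u')/2$. They satisfy $|\tau|\le r_1$ because $r$ is small. So with probability $\gtrsim\eta$, the event occurs and
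$$(w_0+u)\cdot g\ge r_1\eta/8,\qquad (w_0+u')\cdot g\le-r_1\eta/8 .$$
In such a round, every solution has gap $\gtrsim\eta$ under at least one of the two points.

Take a $1/T$-net of $[-r,r]^{d-1}$ of size polynomial in $T$. For a pair of net points at distance $\eta\ge T^{-1/2}$, the Chernoff bound gives $\gtrsim T\eta$ such rounds, except with probability $e^{-\Omega(\sqrt T)}$. By the union bound and Borel–Cantelli, almost surely this holds for all these pairs and all large $T$.

Now take any $u,u'$ at distance $\eta\ge2T^{-1/2}$. Rounding them to the net changes the inner products by $O(1/T)=o(\eta)$. The two regrets therefore sum to $\gtrsim T\eta^2$, which gives the claim. For smaller $\eta$, it follows from $\rho\ge1$. ∎

From now on, fix the learner's random choices and a problem sequence satisfying Lemma 1. We prove the conclusions outside a null set of $z$. The exceptional sets are defined by countably many measurable conditions, so Fubini's theorem then gives the stated order of quantifiers.

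**The tree of histories.** A *node* of depth $j$ is a history that ends with the $j$-th edit. The root is the empty history. There are countably many nodes. For a node $\nu$, let $K_\nu$ be the set of $z\in Z$ under which the history obeys Assumption 2. By (1), this set is convex. We ignore nodes with $|K_\nu|=0$, since together they cover a null set.

The *silent continuation* of $\nu$ is the infinite run that extends $\nu$ with no further edits. After $\nu$, the expert in this run examines the solution just edited, if there is one, and then the solutions presented in later rounds. Call one of these solutions *live* if some point of $Z$ would edit it. Let $V_n$ be the convex set of points of $K_\nu$ that accept the first $n$ live solutions.

Each child $\mu$ of $\nu$ edits the $n$-th live solution for some index $n=n_\mu$. For a closed halfspace $H$, it satisfies
$$K_\mu=V_{n-1}\cap H,\qquad V_n\subseteq V_{n-1}\setminus H. \tag{2}$$
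At most $B$ children share an index, and all children containing a given $z$ have the same index. Hence
$$\sum_{\nu\text{ of depth }j}|K_\nu|\le B^j|Z|. \tag{3}$$
A live solution has gap at least $\kappa/2$ under every point of $Z$. So if the last edit of $\mu$ occurs in round $t$, then
$$n_\mu\le1+2\,\mathrm{Reg}_t/\kappa. \tag{4}$$

**Proof of part (a).** A run with finite cost is the silent continuation of some node. By Lemma 1, all points with regret $o(T)$ along one fixed run share the same $u$, so they form a null set. Take the union over all nodes. ∎

For part (b), fix a positive integer $k$ and let $\rho(T)=T^\alpha\log^kT$. Since there are countably many $k$, it suffices to treat runs with $\mathrm{Reg}_T\le\rho(T)$ for all large $T$. Put $\eta_T=\sqrt{\rho(T)/T}$. Enlarge $T_0$ so that, beyond it, $\rho(T)\ge1$ and $\eta_T$ decays at least geometrically along powers of two.

**Lemma 2.** *Let $Q$ be a bounded convex set in the plane, and let $H$ be a closed halfplane. Suppose that $P=Q\cap H$ has diameter at most $D$ and contains an open disc of diameter $h_0>0$. Then*
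$$\mathrm{per}(Q)-\mathrm{per}(Q\setminus H)\ge \mathrm{area}(P)\,h_0/D^2 .$$

*Proof.* If $Q\subseteq H$, use $\mathrm{per}(Q)\ge h_0$ and $\mathrm{area}(P)\le D^2$. Otherwise, the boundary of $H$ cuts $Q$ in a chord of length $l\le D$. The cap $P$ has some height $h\in[h_0,D]$ over this chord. The cut replaces an arc of length at least $\sqrt{l^2+4h^2}$ by the chord, so the perimeter falls by at least
$$\frac{4h^2}{\sqrt{l^2+4h^2}+l}\ge\frac{h^2}{D}.$$
Finally, $\mathrm{area}(P)\le hD$. ∎

We use John's theorem (John 1948): a convex body in $\mathbb R^d$ lies within the $d$-fold dilate, about its center, of the inscribed ellipsoid of largest volume. Let $a_1(\nu)\ge\dots\ge a_d(\nu)$ be the semi-axes of this ellipsoid for the closure of $K_\nu$. Then $|K_\nu|\asymp\prod_ia_i(\nu)$ and $\mathrm{diam}\,K_\nu\asymp a_1(\nu)$.

**Lemma 3.** *For each node $\nu$ and each $A\ge1$, there is a set $X_\nu$ with $|X_\nu|\lesssim|K_\nu|/A$ such that the following hold for every child $\mu$ and every $z\in K_\mu\setminus X_\nu$.*

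*(i) $|K_\mu|\ge|K_\nu|\big/\big(A\,n_\mu\log^2(2n_\mu)\big)$.*

*(ii) $a_2(\nu)\,a_d(\mu)\le A\,a_1(\mu)^2$.*

*(iii) If $T\ge T_0$ is a power of two, and the silent continuation of $\nu$ has $\mathrm{Reg}_T\le\rho(T)$ under $z$, then $a_1(\nu)\le A\eta_T$.*

*Proof.* We bound the volume on which each statement fails.

(i) At most $B$ children have each index, and $\sum_n1/(n\log^2(2n))$ converges. So the children violating (i) have total volume $\lesssim|K_\nu|/A$.

(ii) For a child $\mu$ violating (ii), let $K'_\mu$ be $K_\mu$ shrunk by a factor of two about the center of its John ellipsoid. Then $|K'_\mu|=2^{-d}|K_\mu|$. By convexity, each point of $K'_\mu$ is the center of an open ball of diameter $a_d(\mu)$ inside $K_\mu$.

Let $\Pi$ be a two-dimensional plane parallel to the two longest axes of the John ellipsoid of $K_\nu$. If $\Pi$ meets $K'_\mu$, apply Lemma 2 using (2), with $n=n_\mu$. Perimeter is monotone on convex sets, so
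$$\mathrm{per}(V_{n-1}\cap\Pi)-\mathrm{per}(V_n\cap\Pi)\ \gtrsim\ \frac{a_d(\mu)}{a_1(\mu)^2}\,\mathrm{area}(K_\mu\cap\Pi)\ \ge\ \frac{A}{a_2(\nu)}\,\mathrm{area}(K'_\mu\cap\Pi).$$
Summed over $n$, the decreases in perimeter total at most $\mathrm{per}(K_\nu\cap\Pi)\lesssim a_1(\nu)$. Each decrease is used by at most $B$ children. Summing over the violating children therefore gives
$$\sum_\mu\mathrm{area}(K'_\mu\cap\Pi)\lesssim a_1(\nu)a_2(\nu)/A .$$
The planes $\Pi$ that meet $K_\nu$ form a set of $(d-2)$-dimensional measure $\lesssim a_3(\nu)\cdots a_d(\nu)$. Integrating over them gives $\sum_\mu|K_\mu|\lesssim|K_\nu|/A$.

(iii) Let $D$ be the diameter of the $u$-projection of $K_\nu$. We first show that $D\gtrsim a_1(\nu)$. Up to its boundary, $K_\nu$ has the form
$$\{(u,s):u\in[-r,r]^{d-1},\ f_-(u)\le s\le f_+(u)\}.$$
By (1), the functions $f_\pm$ are $\Lambda$-Lipschitz with $\Lambda=\max\{1,2R/\kappa\}$, and $f_+-f_-\le2r$. If $f_+-f_-=h>0$ at some point, the difference stays positive within distance $h/(2\Lambda)\le r$ of that point. Thus $h\le2\Lambda D$, and so $\mathrm{diam}\,K_\nu\le4\Lambda D$.

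Choose a direction in $u$-space along which $K_\nu$ has width $D$. Joining any perpendicular section to the two extreme points of $K_\nu$ shows that the section has $(d-1)$-volume at most $d|K_\nu|/D$. By Lemma 1, the points with $\mathrm{Reg}_T\le\rho(T)$ lie in a perpendicular slab of width $\lesssim\eta_T$. Their volume within $K_\nu$ is therefore $\lesssim|K_\nu|\,\eta_T/a_1(\nu)$. Summing over the powers of two $T\ge T_0$ with $\eta_T<a_1(\nu)/A$ gives $\lesssim|K_\nu|/A$. ∎

**Proof of part (b).** Apply Lemma 3 with $A=(2B)^j$ to the nodes of depth $j$. By (3), their exceptional sets have total volume $\lesssim2^{-j}$. By Borel–Cantelli, almost every $z$ lies in exceptional sets at only finitely many depths.

Fix such a $z$, outside the null set of part (a). Take any run consistent with $z$ in which $\mathrm{Reg}_T\le\rho(T)$ for all large $T$. By part (a), it passes through infinitely many nodes $\nu_0,\nu_1,\dots$. Let $t_j$ be the round of the $j$-th edit. The cost per round is bounded, so $t_j\to\infty$.

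For large $j$, write
$$\xi_i=\log\frac1{a_i(\nu_j)},\qquad \xi'_i=\log\frac1{a_i(\nu_{j+1})},\qquad e_j=j+\log\log t_{j+1}.$$
Since $r$ is small, $0\le\xi_1\le\dots\le\xi_d$.

Through round $t_{j+1}$, the run presents the same solutions as the silent continuation of $\nu_j$. Applying (iii) at the largest power of two not exceeding $t_{j+1}$ gives
$$\log t_{j+1}\le\frac{2}{1-\alpha}\,\xi_1+O(e_j). \tag{5}$$
Combining (i), (4) and (5) gives
$$\sum_i\xi'_i\le\sum_i\xi_i+\gamma\xi_1+O(e_j). \tag{6}$$
Statement (ii) gives
$$2\xi'_1-\xi'_d\le\xi_2+O(e_j). \tag{7}$$

Define the potential
$$\Psi_j=\sum_i\xi_i+\left(1-\frac1\lambda\right)(2\xi_1-\xi_d),$$
which is at least $\xi_1$. Add (6) to $1-1/\lambda$ times (7), and subtract $\lambda\Psi_j$. The terms in $\xi_d$ cancel, leaving
$$\Psi_{j+1}-\lambda\Psi_j\le\gamma\xi_1-(\lambda-1)\left(2\xi_1+\sum_{i=1}^{d-1}\xi_i-\frac{\xi_2}{\lambda}\right)+O(e_j).$$
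Because $d\ge3$, the sum contains $\xi_2$, whose net coefficient in the bracket is $1-1/\lambda>0$. The bracket is therefore at least $(d+1-1/\lambda)\xi_1$. Since $F(\lambda)=\gamma$, we obtain
$$\Psi_{j+1}\le\lambda\Psi_j+O(e_j). \tag{8}$$

It remains to control the error term. By (5), $\log t_{j+1}=O(\Psi_j+j)$, so $e_j=O(j+\log(2+\Psi_j))$. Then (8) shows that $\Psi_j$ grows at most exponentially, which gives $e_j=O(j)$. Dividing (8) by $\lambda^{j+1}$ and summing now yields $\Psi_j=O(\lambda^j)$. Hence $\log t_{j+1}=O(\lambda^j)$.

If $N_T=j$, then $T<t_{j+1}$, so $\log\log T\le j\log\lambda+O(1)$. ∎

## Appendix B: Proof of Theorem 2

**Warm-up.** Take distinct $w,w'\in W$ and apply Assumption 3(c) at $w$. Arbitrarily near $g_0$, there is a vector $g_1$ such that $\kappa$ lies strictly between $w\cdot g_1$ and $w'\cdot g_1$. If $w'\cdot g_0\ne\kappa$, move $g_0$ slightly along $\pm w$. Otherwise $w$ and $w'$ are linearly independent, and we move in a direction on which they have opposite signs.

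With positive probability, the event of 3(c) occurs with $g$ close to $g_1$. Presenting its solution $y$ then distinguishes the two vectors:

- If $w\cdot g<\kappa<w'\cdot g$, then $w$ must accept and $w'$ must edit.
- If $w'\cdot g<\kappa<w\cdot g$, then $w$ must begin with the designated operator and $w'$ cannot.

The same test works for all pairs near $(w,w')$.

Let $r'$ be a Lebesgue number of the cover of $W$ by the interiors of the boxes. By compactness, finitely many tests distinguish all pairs in $W$ at distance at least $r'/2$. The warm-up waits for each test in turn and runs it once. All vectors of $W$ consistent with the responses then lie in one box.

The warm-up must also keep its cost bounded while it waits. In those rounds it runs the Perceptron with the solver, updating on the first edit only. Each update vector $g$ satisfies $\hat w\cdot g\le0$ for the current weights $\hat w$, as well as $w^*\cdot g\ge\kappa$ and $\|g\|\le2R$. After $M$ updates, the standard argument gives $\kappa M\le2R\|w^*\|\sqrt M$, so $M$ is bounded. The warm-up thus has bounded cost on every run, and bounded expected length.

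**Lemma 4.** *Suppose that $z^*\in Z$ lies in an $(a,h)$-region and that $b\le a\le r$. Then a sweep with target $b$ almost surely ends, and its output contains $z^*$. It presents $\lesssim a^d(h+b)/b^{d+1}$ probes, and its expected length is $\lesssim a^{d+2}/b^{d+3}$.*

*Proof.* We have $\varepsilon\asymp b$, $\delta\asymp b^2/a$ and $\delta\le\varepsilon\le b/(4d)$. A probe that has a type has slope $2\theta\|p-u_c\|\le\sigma\le1$. Put $\tilde s(z)=s+\theta\|u-u_c\|^2$. A point $z$ edits $\ell_{p,v}$ exactly when
$$\tilde s(z)\ge v+\theta\|u-p\|^2 .$$

*Invariants.* Only ready cells advance, so the levels of touching cells differ by at most one. In addition,
$$\tilde s(z)\le v_{k(Q)}+d\delta\qquad\text{for all }z\in V\text{ with }u\in Q. \tag{9}$$
This holds initially, because $\theta\|u-u_c\|^2\le a/2$ on the cube. When $Q$ advances to level $k$, all of $V$ accepts a probe of type $(Q,k)$. For $u\in Q$, this gives $\tilde s(z)<v_k+\delta+(d-1)\delta$, which restores (9).

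*Accuracy.* Suppose that $z\in V$ would edit a probe $\ell=\ell_{p,v}$ of type $(Q,k)$, where $k=k(Q)+1$. Let $\zeta=\|u-p\|/\varepsilon$. The cell containing $u$ is at most $\zeta+1$ steps from $Q$, so its level is at least $k-\zeta-2$. By (9),
$$v_k+\zeta^2\delta\le\tilde s(z)\le v_k+(\zeta+d+2)\delta .$$
Since $d\ge3$, this forces $\zeta\le d$. Therefore
$$\|u-p\|\le d\varepsilon,\qquad 0\le s-\ell(u)\le(2d+2)\delta\le b^2/a,\qquad |s-\ell(p)|\le(3d+2)\varepsilon\le b. \tag{10}$$
The point $z^*$ stays in $V$ until the edit occurs, so (10) shows that it lies in the output.

*Number of probes.* A probe is presented only if some $z\in V$ would edit it. That point satisfies (10), and it also satisfies $|s-f(u)|\le h$. Hence $|\ell(p)-f(p)|\le h+2b$. Equivalently, $v$ is within $h+2b$ of $f(p)+\theta\|p-u_c\|^2$, a quantity that varies by $O(b)$ over a cell. So each cell has probes presented at $\lesssim(h+b)/\delta$ levels. There are $\asymp(a/b)^{d-1}$ cells, which gives the stated count.

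*Length.* Let $J=\lceil3a/\delta\rceil+d+1\asymp a^2/b^2$. If all cells reached level $J$, then (9) would give $\tilde s(z^*)<s_c-a$, which is impossible. The length of the sweep is thus at most the time $\tau$ that all cells would need to reach level $J$ if no edit occurred. This time depends only on the arriving problems.

Probes of type $(Q,k)$ with $1\le k\le J$ satisfy $|\ell(u_c)-s_c|\le3a$, and the center of the region lies in $2Z$. Hence $|\ell(0)|\le(5+2\sqrt d)r\le\sigma$, since $r$ is small. The map from $(p,v)$ to the coefficients of $\ell_{p,v}$ has Jacobian of absolute value $(2\theta)^{d-1}$. Each of these types therefore arrives in each round with probability at least
$$q\asymp(\theta\varepsilon)^{d-1}\delta\asymp b^{d+1}/a^d .$$

We finish with the standard path-counting bound from last-passage percolation. A cell reaches level $k$ at the first arrival of type $(Q,k)$ after it and all touching cells have reached level $k-1$. By induction, $\tau$ is the maximum, over sequences $Q_1,\dots,Q_J$ of successively equal or touching cells, of the time needed to see the types $(Q_1,1),\dots,(Q_J,J)$ in order.

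There are $e^{O(J)}$ such sequences. For each, the time is a sum of $J$ independent geometric variables with success probability at least $q$. Any such variable $G$ is stochastically dominated by $1+X/q$ with $X$ standard exponential, so $\mathbb Ee^{qG/2}\le2e^{1/2}<4$. Jensen's inequality gives $e^{q\,\mathbb E\tau/2}\le e^{O(J)}4^J$. Hence $\mathbb E\tau\lesssim J/q\asymp a^{d+2}/b^{d+3}$. ∎

**Cost.** After the warm-up, the solver is always run with weights from $w(2Z)$. Its outputs have gap at most $\kappa/2$ under $w^*$, so they are accepted. Each sweep receives exactly one edit. Sweep $j$ cannot begin before $T_j$, and $\log T_j\asymp\bar\lambda^{\,j}$. This proves the bound on $N_T$.

**Regret.** Suppose that the solver uses weights $\hat w$ with $\|\hat w-w^*\|\lesssim a$. If its output has a positive gap, that gap equals $w^*\cdot g$ for a feature difference $g$ with $\hat w\cdot g\le0$. Thus $0<w^*\cdot g\lesssim a$. By Assumption 3(a) and a union bound over pairs of solutions, such a $g$ exists with probability $\lesssim a$. The expected gap, given the past, is therefore $\lesssim a^2$. For an exact solver, the same argument bounds the regret against the global optimum.

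For $j\ge1$, sweep $j$ has
$$a=a_j,\qquad b=a_j^{\bar\lambda},\qquad h=a_j^2/a_{j-1}=a_j^{2-1/\bar\lambda}\ge b.$$
By Lemma 4 and the definition of $\bar\lambda$, its number of probes is
$$\lesssim a_j^{\,d+2-1/\bar\lambda-(d+1)\bar\lambda}=a_j^{-F(\bar\lambda)}\le a_j^{-\gamma}\le a_j^2T_j,$$
and its expected length is
$$\lesssim a_j^{\,d+2-(d+3)\bar\lambda}\le a_j^{-\gamma-2}\le T_j .$$
Sweep $0$ contributes only constants. Since $\sum_{i\le j}T_i\lesssim T_j$, sweep $j$ ends by expected round $O(T_j)$. Each presented probe adds bounded regret. For $T_j\le T<T_{j+1}$, we obtain
$$\mathbb E\,\mathrm{Reg}_T\lesssim1+\sum_{i\le j}a_i^2T_i+a_{j+1}^2T. \tag{11}$$
Here $a_i^2T_i=T_i^\alpha$ and $a_{j+1}^2=T_{j+1}^{\alpha-1}\le T^{\alpha-1}$, so the right side is $O(T^\alpha)$.

For the last claim of the theorem, increase the start times so that $T_j\ge2T_{j-1}$ and $\psi(T_j)\ge j$. Then $N_T\le\psi(T)+O(1)$. Inequality (11) still holds, and its right side is $o(T)$ because $a_j\to0$. ∎
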